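\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Alg}{Algorithm}
\newtheorem{Not}[Def]{Notation}
\newtheorem{Ass}{Assumption}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Ex}[Def]{Example}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\bw}{\overline{w}}
\newcommand{\bN}{\overline{N}}
\newcommand{\oth}{\check{\theta}}
\newcommand{\ow}{\check{w}}
\newcommand{\oN}{\check{N}}
\newcommand{\Kl}{K_{\mathrm{loc}}}
\newcommand{\Ka}{K_{\mathrm{ad}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
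\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[The Propagation-Separation Approach: Stopping and small jumps]{The Propagation-Separation Approach in Gaussian regression: \\ Stopping on grids and separation of small jumps on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Propagation-Separation algorithm without memory step, for Gaussian observations with known variance on a grid, geometric location bandwidths, and an adaptation kernel with a plateau. Weights and estimates are computed from the same sample, and no propagation condition is assumed. For Gevrey smooth kernels and an adaptation bandwidth~$\lambda$ above a fixed power of~$\log n$, we prove two results. First, in every dimension, a criterion built from the residuals and the sums of the adaptive weights selects the best iteration step, up to an explicit remainder. Second, in dimension one, the algorithm separates well-spaced jumps of arbitrary height. As long as the variability between the jumps is small relative to~$\lambda$, it reproduces the weights of the smoother that knows the jumps, except within distance $O(\lambda/\Delta^2)$ of a jump of height~$\Delta$. Consequently, with $\lambda=n^{1/4}$, the stopped algorithm attains the minimax rate $n^{-2s/(2s+1)}$ for univariate piecewise H\"older functions with pieces of a fixed minimal length, simultaneously for all $s<3/2$ and without a logarithmic factor. If $s\ge1$ and the jump heights are bounded away from zero, continuous kernels suffice for this conclusion.
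\end{abstract}

\maketitle

\section{Introduction}

Kernel smoothers blur discontinuities. Adaptive Weights Smoothing \citep{PS00} and its successor, the Propagation-Separation Approach \citep{PS06}, try to avoid this by enlarging the smoothing window step by step. In each step, an observation is discarded if the current estimate at its position differs significantly from the estimate at the center of the window. The original procedure contains a memory step. The simplified procedure without this step is the one used in applications, and it was studied by \citet{BM13} and \citet{Be13}.

For piecewise smooth functions, \citet{Be13} observed that the iterates first improve and then deteriorate into a step function. A similar staircasing is known for neighborhood filters \citep{BCM06}. This led her to two proposals for future research \citep[\S\,6.3]{Be13}. The first is to find an automatic stopping criterion, possibly based on the sums of the adaptive weights, that also works on higher dimensional designs. The second is to stop at a bandwidth which suits the smooth regions. She expected that, for a suitable adaptation bandwidth~$\lambda$, the algorithm then acts like a non-adaptive smoother applied to each region separately. In this article, we carry out the first proposal on grids of any dimension and the second on the line, both for Gaussian observations.

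There are two difficulties. The first is that the weights depend on the noise, through about $\log n$ nonlinear iterations. \citet{PS06} excluded this dependence by their Assumption~(S0), while \citet{BM13} and \citet{Be13} imposed a propagation condition. Optimality results for the criterion of \citet{Ma73}, such as \citet{Li87}, and for early stopping \citep{RWY14,BHR18} concern linear smoothers. The risk estimate of \citet{St81} requires the divergence of the entire iteration, and the coupled bootstrap \citep{OLT21} reruns the algorithm at a higher noise level. We show in Theorem~\ref{thm:stop} that, for smooth kernels, one may simply count degrees of freedom as if the weights were deterministic.

The second difficulty lies in the choice of~$\lambda$. The separation property in \citep[Thm.~5.9]{PS06} presupposes accurate estimates on both sides of a jump. The result in \citep[Thm.~3.9]{Be13} obtains this accuracy by requiring jumps larger than~$\sqrt{\lambda}$ noise standard deviations, which are visible in single observations. However, smoothing a fixed slope over polynomially more than $n^{2/3}$ points with the non-adaptive weights requires a polynomially large~$\lambda$, see Remark~\ref{rem:sharp}. Then every bounded jump is invisible at first, and it is blurred over many iterations. We show in Theorem~\ref{thm:sep} that this blurring stops once the jump becomes significant, whatever its height.

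Together, the two results show that the stopped algorithm is adaptively minimax for univariate piecewise H\"older functions of smoothness $s<3/2$, see Theorem~\ref{thm:rate}. In particular, it can be faster than the rate $n^{-2/3}$, which the local constant theory in \citep{PS06} provides for Lipschitz functions up to a logarithmic factor. Other methods are known to be minimax or nearly minimax on such classes, for instance adaptive local polynomials \citep{Sp98} and block thresholding \citep{HKP99}. Our contribution concerns the Propagation-Separation algorithm itself. The comparison with a smoother that knows the regions follows \citet{ASW12}, who studied one-step filters for jumps bounded away from zero.

In Section~\ref{sec:model}, we introduce the model and the algorithm. Section~\ref{sec:theory} contains the results, and Section~\ref{sec:discussion} discusses their scope. Auxiliary results are collected in Appendix~\ref{app:aux} and the longer proofs in Appendix~\ref{app:proofs}.

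\section{Model and methodology}\label{sec:model}

\begin{Not}[Setting]\label{not:setting}
The design is the grid $\mathcal{X}:=\{1,\dots,m\}^d$ with $n:=m^d$ points and the Euclidean distance $|i-j|$. We observe
\[
 Y_i=\theta_i+\eps_i,\qquad i\in\mathcal{X},
\]
where the $\eps_i$ are independent and standard normal, and $\max_i|\theta_i|\le n$. Any other known variance is covered by rescaling. The Kullback-Leibler divergence is $\mathcal{KL}(t,t')=(t-t')^2/2$. We write $\|v\|^2:=\sum_iv_i^2$ and $\osc(S):=\max_{i,j\in S}|\theta_i-\theta_j|$ for $S\subseteq\mathcal{X}$.
\end{Not}

\begin{Ass}[Input parameters]\label{A1}
The kernels $\Kl,\Ka:[0,\infty)\to[0,1]$ are continuous, non-increasing, positive on $[0,1)$, and zero on $[1,\infty)$. It holds $\Kl(0)=1$, and $\Ka=1$ on $[0,b^2]$ for some $b\in(0,1)$. The location bandwidths are $h_k:=a^k$, $k=0,\dots,k^*$, with a fixed $a>1$ and $h_{k^*}\le m$. The adaptation bandwidth satisfies $1\le\lambda\le n$.
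\end{Ass}

This covers kernels of the type used in practice, such as $\Kl(x)=(1-x^2)_+$ and $\Ka(x)=\min\{1,2-2x\}_+$. Some of our results need more regularity.

\begin{Ass}[Gevrey smooth kernels]\label{A2}
The functions $x\mapsto\Kl(|x|)$ on $\mathbb{R}^d$ and $t\mapsto\Ka(t^2)$ on $\mathbb{R}$ are infinitely differentiable. There are $M,q\ge1$ such that all their partial derivatives of order $r\ge1$ are bounded by $(Mr^q)^r$.
\end{Ass}

The usual smooth cutoff functions, built from $e^{-1/x}$, satisfy this with $q=2$.

\begin{Alg}[Simplified algorithm with stopping]\label{alg}\hspace{1pt}
\begin{enumerate}
\item Non-adaptive weights: Set $\bw_{ij}^{(k)}:=\Kl(|i-j|/h_k)$ and $\bN_i^{(k)}:=\sum_j\bw_{ij}^{(k)}$.
\item Initialization: Set $\tw_{ij}^{(0)}:=\bw_{ij}^{(0)}$, $\tN_i^{(0)}:=1$, and $\tth_i^{(0)}:=Y_i$.
\item Iteration: For $k=1,\dots,k^*$, set
\begin{gather*}
 \tw_{ij}^{(k)}:=\bw_{ij}^{(k)}\,\Ka\Bigl(\tN_i^{(k-1)}\,\mathcal{KL}\bigl(\tth_i^{(k-1)},\tth_j^{(k-1)}\bigr)/\lambda\Bigr),\\
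 \tN_i^{(k)}:=\sum_j\tw_{ij}^{(k)},\qquad \tth_i^{(k)}:=\sum_j\tw_{ij}^{(k)}Y_j/\tN_i^{(k)}.
\end{gather*}
\item Stopping: Return $\tth^{(\hat k)}$, where $\hat k\in\{0,\dots,k^*\}$ is the smallest minimizer of
\[
 \mathrm{crit}(k):=\|Y-\tth^{(k)}\|^2+2\sum_i1/\tN_i^{(k)}.
\]
\end{enumerate}
\end{Alg}

Steps (1)--(3) form the simplified algorithm of \citep{BM13,Be13}. Step~(4) chooses among the computed iterates, at a cost of $O(n)$ operations per iteration.

Throughout, we set $A:=a/(a-1)$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they and the threshold~$n_0$ depend only on $d$, $a$, and the kernels. All statements are made for $n\ge n_0$.

\section{Theoretical properties}\label{sec:theory}

\subsection{The stopping criterion}

Adaptation occurs only where the local variation of~$\theta$ is significant. The following quantity measures the amount of such variation.

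\begin{Not}\label{not:Gamma}
For $k\ge1$, let $\cQ_k$ be the partition of~$\mathcal{X}$ induced by a regular tiling of~$\mathbb{Z}^d$ with cubes of $\lceil h_k\rceil^d$ points. For $Q\in\cQ_k$, let $Q^*$ be the set of design points within distance $Ah_k$ of~$Q$, and set
\[
 x_Q:=\osc(Q^*)\sqrt{h_k^d/\lambda}.
\]
We call $Q$ \emph{active} if $x_Q>\eta_0:=3^{-d}b/2$. The union of the active cubes in~$\cQ_k$ is denoted by~$\cA_k$, with $\cA_0:=\emptyset$. Finally, let
\[
 \Gamma_k:=1+\sum_{l=1}^k\ \sum_{Q\in\cQ_l\text{ active}}x_Q .
\]
All these quantities are deterministic.
\end{Not}

\begin{Thm}[Oracle inequality for the stopping criterion]\label{thm:stop}
Suppose Assumptions~\ref{A1} and~\ref{A2}. There is an exponent $\gamma=\gamma(d,q)>1$ such that, for $\lambda\ge(\log n)^\gamma$, it holds with probability at least $1-n^{-5}$ that
\[
 \|\tth^{(\hat k)}-\theta\|\le\min_{0\le k\le k^*}\|\tth^{(k)}-\theta\|+C\sqrt{\Gamma_{k^*}(\log n)^{\gamma}}.
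\]
\end{Thm}

The leading constant is one, and the comparison is with the best step for the realization at hand. No structural assumption on~$\theta$ is made. In particular, the theorem includes the late iterations, in which a step function may form, and it does not require convergence of the algorithm.

\begin{Ex}\label{ex:Gamma}\hspace{1pt}
\begin{enumerate}
\item For $d=1$, the sets $Q^*$, $Q\in\cQ_k$, have bounded overlap. Summing a geometric series, we get $\Gamma_{k^*}\le1+C\sqrt{h_{k^*}/\lambda}\,\sum_i|\theta_{i+1}-\theta_i|$.
\item Let $d=2$ and $\theta_i=f(i/m)$. Suppose that $f$ is bounded, and uniformly Lipschitz on all balls which avoid a given finite union of rectifiable curves. In step~$k$, all but $O(m/h_k)$ cubes satisfy $\osc(Q^*)=O(h_k/m)$. Hence $\Gamma_{k^*}=O(\sqrt{n/\lambda}\,\log n)$. For $\lambda\ge(\log n)^{2\gamma+3}$, the squared remainder is $o(\sqrt n)$, whereas the minimax value of $\mathbb{E}\|\hat\theta-\theta\|^2$ is of order~$\sqrt n$ already for Lipschitz images.
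\end{enumerate}
\end{Ex}

\subsection{Discontinuities of arbitrary height}

From now on, let $d=1$ in this section. The next assumption bounds the variability within the regions, as in \citep[\S\,3.2]{Be13}. It imposes no lower bound on the jumps.

\begin{Ass}[Piecewise bounded variability in step~$K$ at level~$\eta$]\label{A3}
The design is the union of consecutive intervals $V_0,\dots,V_J$, each with at least $5Ah_K$ points. Whenever $i$ and~$j$ lie in the same interval and $|i-j|\le h_K$, it holds
\[
 |\theta_i-\theta_j|\le\eta\sqrt{\lambda/h_K}.
\]
\end{Ass}

\begin{Not}
Let $\tau_p\in\mathbb{Z}+1/2$ be the border between $V_{p-1}$ and~$V_p$, and let $\Delta_p:=|\theta_{\tau_p+1/2}-\theta_{\tau_p-1/2}|$ be the height of the jump, $p=1,\dots,J$. The \emph{oracle weights} are $\ow_{ij}^{(k)}:=\bw_{ij}^{(k)}$ if $i$ and~$j$ lie in the same interval, and $\ow_{ij}^{(k)}:=0$ otherwise. We set $\oN_i^{(k)}:=\sum_j\ow_{ij}^{(k)}$ and $\oth_i^{(k)}:=\sum_j\ow_{ij}^{(k)}Y_j/\oN_i^{(k)}$.
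\end{Not}

\begin{Thm}[Propagation and separation at arbitrary heights]\label{thm:sep}
Let $d=1$, and suppose Assumption~\ref{A1} and one of the following conditions.
\begin{itemize}
\item[(I)] Assumption~\ref{A2} holds, and $\lambda\ge(\log n)^\gamma$ with $\gamma$ as in Theorem~\ref{thm:stop}.
\item[(II)] All $\Delta_p$ are at least a fixed number $\Delta_*>0$, and $\lambda\ge C\log n$. Here, the constants may depend on~$\Delta_*$.
\end{itemize}
There is a constant $\eta>0$ with the following property. If Assumption~\ref{A3} holds in some step $K\le k^*$ at level~$\eta$, then both statements below hold with probability at least $1-n^{-5}$.
\begin{enumerate}
\item It holds $\tw_{ij}^{(K)}=\ow_{ij}^{(K)}$ for all $i$ and~$j$ outside the zones
\[
 Z_p:=\bigl\{i:\ |i-\tau_p|\le\min\{C\lambda/\Delta_p^2,\ Ah_K\}\bigr\},\qquad p=1,\dots,J.
\]
\item The estimates satisfy
\[
 \|\tth^{(K)}-\oth^{(K)}\|^2\le
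 \begin{cases}
 CJ\bigl(\lambda+h_K^{1/3}(\log n)^{\gamma+1}\bigr)&\text{under (I)},\\
 CJ\lambda\log n&\text{under (II)}.
 \end{cases}
\]
\end{enumerate}
\end{Thm}

Thus, the blurred zone around a jump of height~$\Delta$ stops growing when the bandwidth reaches the order $\lambda/\Delta^2$. For comparison, moving a jump between two constant levels by $t$ points produces a Kullback-Leibler divergence of $t\Delta^2/2$. Hence no method can locate a small jump more precisely than to the order $1/\Delta^2$.

\begin{Rem}[Sharpness]\label{rem:sharp}
Let $\lambda\ge C\log n$ and $8\le h_K\le n/(11A)$. The following statements hold with probability at least $1-n^{-5}$.
\begin{enumerate}
\item The term $\lambda$ in Theorem~\ref{thm:sep}\,(2) cannot be improved. Take a step function with one central jump of height $\Delta=\eta_0\sqrt{\lambda/h_K}$. By Lemma~\ref{lem:prop}, all weights are non-adaptive. For the points within distance $h_K/4$ of the jump, the opposite side carries a fixed fraction of the weight. There, $|\tth_i^{(K)}-\oth_i^{(K)}|\ge c\Delta-C\sqrt{\log n/h_K}$, which gives $\|\tth^{(K)}-\oth^{(K)}\|^2\ge c\lambda$.
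\item The variability bound is needed for statement~(1), up to the value of~$\eta$. Let $\theta_i=\beta i$ with $\beta^2h_K^3\ge C\lambda$, and suppose that all weights in step $K-1$ are non-adaptive. For central points with $j-i=\lfloor h_K/2\rfloor$, the estimates then differ by at least $|\beta|h_K/4-C\sqrt{\log n/h_K}$. Hence $\tw_{ij}^{(K)}=0<\bw_{ij}^{(K)}$.
\end{enumerate}
\end{Rem}

\subsection{Rates of the stopped algorithm}

\begin{Not}
Fix $s\in(0,2]$ and $B,\varrho>0$. The class $\mathcal{F}_s(B,\varrho)$ consists of the functions $f:[0,1]\to[-B,B]$ for which $[0,1]$ can be divided into intervals of length at least~$\varrho$ with the following property. If $s\le1$, then $f$ is $s$-H\"older with constant~$B$ on each interval. If $s>1$, then, on each interval, $|f'|\le B$ and $f'$ is $(s-1)$-H\"older with constant~$B$. For $\theta_i=f(i/n)$, the oracle weights refer to this partition.
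\end{Not}

\begin{Thm}[Adaptive minimax rates]\label{thm:rate}
Let $d=1$ and $\theta_i=f(i/n)$ with $f\in\mathcal{F}_s(B,\varrho)$. Suppose Assumption~\ref{A1}, where $\lambda:=n^{1/4}$ and $k^*$ is the largest index with $h_{k^*}\le n^{3/4}/\log n$. Additionally, suppose one of the following conditions.
\begin{itemize}
\item[(I)] Assumption~\ref{A2} holds. Then we set $\gamma':=\gamma+1$.
\item[(II)] It holds $s\ge1$, and all $\Delta_p$ are at least $\Delta_*>0$. Then we set $\gamma':=1$.
\end{itemize}
With constants that may also depend on $s$, $B$, $\varrho$, and $\Delta_*$, it holds
\begin{equation}\label{eq:rate}
 \frac1n\,\mathbb{E}\|\tth^{(\hat k)}-\theta\|^2\le
 \begin{cases}
 Cn^{-2s/(2s+1)}&\text{if }s<3/2,\\
 Cn^{-3/4}(\log n)^{\gamma'}&\text{if }s\ge3/2.
 \end{cases}
\end{equation}
Moreover, if $s\ge1$, we have with probability at least $1-n^{-4}$ that
\begin{equation}\label{eq:double}
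 \|\tth^{(\hat k)}-\theta\|\le\min_{0\le k\le k^*}\|\oth^{(k)}-\theta\|+C\sqrt{n^{1/4}(\log n)^{\gamma'}}.
\end{equation}
\end{Thm}

The input parameters do not depend on $s$, $B$, or~$\varrho$. The rate $n^{-2s/(2s+1)}$ is the minimax rate even in the absence of jumps, see \citet{Ts09}. The benchmark in~\eqref{eq:double} knows both the jumps and the best bandwidth. The limit $s=3/2$ is also the limit of this benchmark: for $f(x)=x$, its variance and its boundary bias add up to a mean squared error of at least $c\,(1/h_k+(h_k/n)^3)\ge cn^{-3/4}$.

\section{Discussion}\label{sec:discussion}

\subsection{How large should the adaptation bandwidth be?}

The homogeneous propagation condition calibrates~$\lambda$ on pure noise. For locally varying Gaussian means, \citet[Claim~4.6]{Be13} proposed the larger value $(\sqrt\lambda+\varphi)^2$, where $\varphi^2$ is the variability multiplied by the local sample size. We do not prove that claim, but Assumption~\ref{A3} requires an increase of the same order. For a Lipschitz function and the bandwidth~$h$, this means $\lambda\ge Ch^3/n^2$. Theorem~\ref{thm:sep} and Remark~\ref{rem:sharp} show what the increase costs. Jumps below~$\sqrt\lambda$ are still separated, but each jump may contribute a squared error of order~$\lambda$. Balancing this against the total variance $n/h$ gives $h\asymp n^{3/4}$ and $\lambda\asymp n^{1/4}$.

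\subsection{Future research}

Our constants and the exponent~$\gamma$ are large, and the results do not replace a calibration by simulation at practical sample sizes. We have not proved that every other choice of~$\lambda$ and of the stopping step is limited to the rate $n^{-3/4}$. This would require a lower bound for all iterations after the onset of staircasing. Theorem~\ref{thm:sep} uses the symmetry of the Gaussian divergence, and its extension to other exponential families remains open here. It also uses $d=1$. Up to a noise term, the blurred zone shifts the neighboring estimates by the order $1/h$, whereas the adaptation kernel tolerates differences of the order $h^{-d/2}$. For $d\ge2$, a different argument is therefore needed.

\appendix

\section{Some auxiliary results}\label{app:aux}

\begin{Not}
We set $g(t):=\Ka(t^2)$ and $\rho_i^{(k)}:=\bigl(\tN_i^{(k)}/(2\lambda)\bigr)^{1/2}$, so that
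\[
 \tw_{ij}^{(k)}=\bw_{ij}^{(k)}\,g\Bigl(\rho_i^{(k-1)}\bigl(\tth_j^{(k-1)}-\tth_i^{(k-1)}\bigr)\Bigr).
\]
Here, $g=1$ on $[-b,b]$ and $g=0$ outside $(-1,1)$. As in \citep{Be13}, we write $\cE\tth_i^{(k)}:=\sum_j\tw_{ij}^{(k)}\theta_j/\tN_i^{(k)}$. We call $i$ \emph{non-adaptive in step~$k$} if $\tw_{ij}^{(k)}=\bw_{ij}^{(k)}$ for all~$j$. Since $\theta$ is fixed, we identify events with sets of data vectors.
\end{Not}

Assumption~\ref{A1} yields $k^*\le C\log n$, $\tN_i^{(k)}\ge1$, and $ch_k^d\le\bN_i^{(k)}\le3^dh_k^d$. For every finite deterministic set~$\mathcal{U}$ of vectors, the Gaussian tail bound gives
\begin{equation}\label{eq:union}
 \mathbb{P}\Bigl(|\langle u,\eps\rangle|\le\|u\|\sqrt{2\log|\mathcal{U}|+22\log n}\ \text{ for all }u\in\mathcal{U}\Bigr)\ge1-n^{-10}.
\end{equation}
In particular, the event
\[
 \overline\Omega:=\Bigl\{\Bigl|\sum_j\bw_{ij}^{(k)}\eps_j\Bigr|\le5\sqrt{\bN_i^{(k)}\log n}\ \text{ for all }i,k\Bigr\}
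\]
has probability at least $1-n^{-10}$. On this event, $\max_i|\eps_i|\le5\sqrt{\log n}$, and all observations and estimates are bounded by~$2n$.

\begin{Lem}[Locality and propagation]\label{lem:prop}
Suppose Assumption~\ref{A1}, and let $S:=\{j:|j-i|\le Ah_k\}$. The weights $\tw_{ij}^{(k)}$, $j\in\mathcal{X}$, and the estimate $\tth_i^{(k)}$ depend only on the observations in~$S$. If $\lambda\ge C\log n$ and $\osc(S)\le\eta_0\sqrt{\lambda/h_k^d}$, then, on~$\overline\Omega$, the point~$i$ is non-adaptive in step~$k$. In particular, this holds for all $i\notin\cA_k$.
\end{Lem}

\begin{proof}
Both statements are trivial for $k=0$. Since $h_k+Ah_{k-1}=Ah_k$, the ball of radius $Ah_{k-1}$ around any~$j$ with $|j-i|<h_k$ is contained in~$S$. This gives locality by induction. Under the oscillation bound, it also shows by induction that all these~$j$ are non-adaptive in step $k-1$. Hence
\[
 \rho_i^{(k-1)}\bigl|\tth_j^{(k-1)}-\tth_i^{(k-1)}\bigr|\le\sqrt{\frac{3^dh_{k-1}^d}{2\lambda}}\left(\osc(S)+C\sqrt{\frac{\log n}{h_{k-1}^d}}\right)\le\frac b2+C\sqrt{\frac{\log n}{\lambda}}\le b.\qedhere
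\]
\end{proof}

The next lemma is a standard property of linear smoothers.

\begin{Lem}\label{lem:linear}
Let $v$ be a deterministic vector and $S$ a deterministic matrix with $\|S\|_{\mathrm{op}}\le C$. With probability at least $1-n^{-9}$,
\[
 |\langle\eps,v+S\eps\rangle-\operatorname{tr}S|\le C\bigl(\|v+S\eps\|\sqrt{\log n}+\log n\bigr).
\]
\end{Lem}

\begin{proof}
Put $\mu^2:=\|v\|^2+\|S\|_F^2=\mathbb{E}\|v+S\eps\|^2$. The Hanson-Wright inequality \citep{RV13} gives $|\langle\eps,S\eps\rangle-\operatorname{tr}S|\le C(\|S\|_F\sqrt x+\|S\|_{\mathrm{op}}x)$ with probability at least $1-2e^{-x}$. With $x=11\log n$ and~\eqref{eq:union}, the left-hand side of the assertion is at most $C(\mu\sqrt{\log n}+\log n)$. A function of~$\eps$ with Lipschitz constant~$\Lambda$ has variance at most~$\Lambda^2$, and it deviates from its mean by more than $\Lambda\sqrt{2x}$ with probability at most $2e^{-x}$ \citep{BLM13}. Applied to $\|v+S\eps\|$, this gives $\mu\le\|v+S\eps\|+C\sqrt{\log n}$.
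\end{proof}

We also need an entropy bound of the type introduced by \citet{KT59}.

\begin{Lem}\label{lem:net}
Let $\epsilon:=n^{-5k^*-11}$ and $\gamma_0:=2(d+2)(q+1)+2$. Consider the smooth functions on a cube of side at most~$C$ in~$\mathbb{R}^{d'}$, $d'\le d+2$, whose partial derivatives of order $r\ge0$ are bounded by $2n^2(3Mr^q)^r$, where $0^0:=1$. There is a set of at most $\exp(C(\log n)^{\gamma_0})$ functions which approximates each of them uniformly within~$\epsilon$.
\end{Lem}

\begin{proof}
Let $r:=\lceil\log(4n^2/\epsilon)\rceil\le C(\log n)^2$. Divide the cube into at most $Cr^{qd'}$ subcubes of side at most $(3ed'Mr^q)^{-1}$. On each subcube, the Taylor polynomial of degree $r-1$ has error at most $2n^2e^{-r}\le\epsilon/2$. After rescaling the subcube to the unit cube, its at most $r^{d'}$ coefficients are bounded by~$2n^2$. Rounding them to multiples of $\epsil r^{-d'}/2$ costs at most $\epsilon/2$ and leaves at most $\exp(C(\log n)^2)$ possible values for each coefficient.
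\end{proof}

The next proposition states that, up to a negligible error, the algorithm can produce only few weighting schemes. Controlling data-dependent choices through their description length is a familiar idea in adaptive data analysis \citep{DFH15}.

\begin{Prop}\label{prop:code}
Suppose Assumptions~\ref{A1} and~\ref{A2}. Let $\gamma:=\gamma_0+3$ and $\lambda\ge L:=(\log n)^\gamma$. There are an event $\Omega_*\subseteq\overline\Omega$ of probability at least $1-n^{-9}$ and deterministic finite sets $\cR_k\subseteq\overline\Omega$ with $\log|\cR_k|\le L\Gamma_k$ such that the following holds for all $k\le k^*$.
\begin{enumerate}
\item For each $Y\in\Omega_*$, there is $Y'\in\cR_k$ whose weights $\tw_{ij}^{(k)}$, $i,j\in\mathcal{X}$, and estimates $\tth_i^{(k)}$, $i\in\cA_k$, differ from those of~$Y$ by at most $n^{-10}$.
\item Every data vector in $\Omega_*\cup\cR_k$ satisfies
\[
 \sum_{i\in\cA_k}1/\tN_i^{(k)}\le C\Gamma_k\log n\quad\text{and}\quad\max_j\sum_{i\in\cA_k}\tw_{ij}^{(k)}/\tN_i^{(k)}\le C\log n.
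\]
\end{enumerate}
\end{Prop}

\begin{Cor}\label{cor:noise}
In the setting of Proposition~\ref{prop:code}, fix a set $Z\subseteq\mathcal{X}$ and deterministic numbers $v_{ij}^{(k)}\in[0,1]$. With probability at least $1-n^{-8}$, it holds for all $i$ and~$k$ that
\begin{align}
 \Bigl|\sum_{j\in\cA_k}\eps_j\bigl(\tth_j^{(k)}-\theta_j\bigr)\Bigr|&\le C\sqrt{L\Gamma_k}\,\bigl(\|\tth^{(k)}-\theta\|+1\bigr),\label{eq:c1}\\
 \Bigl|\sum_{j\in Z}\bigl(\tw_{ij}^{(k)}-v_{ij}^{(k)}\bigr)\eps_j\Bigr|&\le C\sqrt{L\Gamma_k}\,\Bigl[\Bigl(\sum_{j\in Z}\bigl(\tw_{ij}^{(k)}-v_{ij}^{(k)}\bigr)^2\Bigr)^{1/2}+\frac1n\Bigr],\label{eq:c2}\\
 \sum_{j\in\cA_k}\bigl(\tth_j^{(k)}-\cE\tth_j^{(k)}\bigr)^2&\le CL\Gamma_k\log n.\label{eq:c3}
\end{align}
\end{Cor}

\begin{proof}
For \eqref{eq:c1} and~\eqref{eq:c2}, apply~\eqref{eq:union} to the coefficient vectors computed from all $Y'\in\cR_k$ and all~$i$. By Proposition~\ref{prop:code}\,(1), passing from $Y'$ to~$Y$ changes the sums and the norms by at most $n^{-8}$.

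For~\eqref{eq:c3}, let $P'$ be the matrix with rows $(\tw_{ij}^{(k)}/\tN_i^{(k)})_j$, $i\in\cA_k$, computed from $Y'\in\cR_k$. Proposition~\ref{prop:code}\,(2) gives $\|P'\|_F^2\le C\Gamma_k\log n$. Since the row sums equal one, it also gives $\|P'\|_{\mathrm{op}}^2\le C\log n$ by Schur's test. Gaussian concentration and a union bound yield $\|P'\eps\|\le\|P'\|_F+C\|P'\|_{\mathrm{op}}\sqrt{L\Gamma_k}$ for all~$Y'$, with probability at least $1-n^{-10}$. Passing from $Y'$ to~$Y$ changes this norm by at most~$n^{-6}$. A union bound over~$k$ completes the proof.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
All data vectors in this proof belong to~$\overline\Omega$.

\emph{Step 1: Cells.} A \emph{cell} of step $k\ge1$ is a triple $(Q,l,z)$, where $Q\in\cQ_k$ is active and $l,z\in\mathbb{Z}$. A point $i\in Q$ \emph{occupies} this cell if
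\[
 2^l\le\rho_i^{(k-1)}<2^{l+1}\quad\text{and}\quad z\le2^l\,\tth_i^{(k-1)}<z+1.
\]
Only $C\log n$ values of~$l$, and at most $n^4$ cells, can occur. Let $\mathfrak{n}_k$ be the number of occupied cells.

The points occupying a cell can be divided into at most~$C$ groups of diameter at most $h_k/2$, within which the values $\tth_i^{(k-1)}$ differ by at most $b2^{-l-1}$. Members of a group give each other weights of at least $\Kl(1/2)$. Therefore, the sum of $1/\tN_i^{(k)}$ over a cell is at most~$C$. For fixed~$j$, the points $i\in\cA_k$ with $\tw_{ij}^{(k)}>0$ occupy at most $C\log n$ cells, since $Q$ must be within distance~$h_k$ of~$j$ and $|z-2^l\tth_j^{(k-1)}|<2$. Hence statement~(2) follows once we know that
\begin{equation}\label{eq:cells}
 \mathfrak{n}_k\le C_*\Gamma_k\log n
\end{equation}
for a constant~$C_*$.

\emph{Step 2: Codes.} Consider the $\mathbb{R}^2$-valued function
\[
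 \Phi_k(x,\rho,y):=\sum_j\Kl(|x-j|/h_k)\,g\bigl(\rho(\tth_j^{(k-1)}-y)\bigr)\,(1,Y_j).
\]
It describes the iteration through
\begin{equation}\label{eq:Phi}
 \bigl(\tN_i^{(k)},\tN_i^{(k)}\tth_i^{(k)}\bigr)=\Phi_k\bigl(i,\rho_i^{(k-1)},\tth_i^{(k-1)}\bigr).
\end{equation}
For a cell $(Q,l,z)$, use the variables $x/h_k$, $u:=2^{-l}\rho\in[1,2]$, and $v:=\rho(y-2^{-l}z)\in[0,2]$. The factor~$g$ becomes $g(ut_j-v)$ with $t_j:=2^l\tth_j^{(k-1)}-z$. For $|t_j|>3$, this vanishes whenever $u\ge1$ and $v\in[0,2]$. By Assumption~\ref{A2}, both components of~$\Phi_k$ therefore satisfy the hypothesis of Lemma~\ref{lem:net} on a cube which covers the cell. The same is true for
\[
 \Psi_k(x):=\sum_j\Kl(|x-j|/h_{k-1})\,Y_j,
\]
in the variable $x/h_{k-1}$, on a cube which covers the $h_k$-neighborhood of~$Q$.

The \emph{code of step~$k$} is the list of occupied cells, each with approximations of $\Phi_k$ and~$\Psi_k$ chosen from the sets of Lemma~\ref{lem:net}. Under~\eqref{eq:cells}, the logarithm of the number of possible codes is at most
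\begin{equation}\label{eq:length}
 CC_*\Gamma_k(\log n)^{\gamma_0+1}.
\end{equation}

\emph{Step 3: Equal codes give close iterates.} Let $Y$ and~$Y'$ have the same codes in steps $1,\dots,k$, and mark quantities computed from~$Y'$ by a prime. Let $e_k$ be the largest difference between their values of $\tN_i^{(k)}$ or $\tth_i^{(k)}$ over $i\in\cA_k$, with $e_k:=0$ if $\cA_k$ is empty. Put $e:=\max\{e_{k-1},2\epsilon\}$.

Let $j$ be within distance~$h_k$ of~$\cA_k$. Then the two values of $\tN_j^{(k-1)}$, and those of $\tth_j^{(k-1)}$, differ by at most~$e$. For $j\in\cA_{k-1}$, this holds by definition. Otherwise, $j$ is non-adaptive in step $k-1$ by Lemma~\ref{lem:prop}, and we use $|\Psi_k(j)-\Psi_k'(j)|\le2\epsilon$. Since $g$ is Lipschitz, $\rho_i^{(k-1)}\le\sqrt n$, and all estimates are bounded by~$2n$, the weights of step~$k$ differ by at most $Cne$. For $i\notin\cA_k$, they coincide.

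For $i\in\cA_k$, we compare~\eqref{eq:Phi} in two stages. Replacing $\Phi_k$ by~$\Phi_k'$ at the argument belonging to~$Y$ changes each component by at most~$2\epsilon$, because this argument lies in a cell of the common code. Changing the argument of~$\Phi_k'$ to that of~$Y'$ costs at most $Cn^3e$. Dividing by $\tN_i^{(k)}\ge1$, we get $e_k\le Cn^4e\le n^5e$. By induction, $e_k$ and the differences of the weights are at most $2n^{5k}\epsilon\le n^{-10}$.

\emph{Step 4: Induction over the steps.} We construct events $\overline\Omega=:\Omega_{-1}\supseteq\Omega_0\supseteq\cdots$ such that \eqref{eq:cells} holds on~$\Omega_{k-1}$ for the steps $1,\dots,k$. Given~$\Omega_{k-1}$, let $\cR_k\subseteq\Omega_{k-1}$ contain one representative for each sequence of codes of the steps $1,\dots,k$ which occurs in~$\Omega_{k-1}$. For $k=0$, this is a single element. By~\eqref{eq:length}, $k\le C\log n$, and $\gamma=\gamma_0+3$, we have $\log|\cR_k|\le L\Gamma_k$ for $n\ge n_0$. Step~3 gives statement~(1) on~$\Omega_{k-1}$.

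Let $k<k^*$, and set $\zeta_i:=|\sum_j\tw_{ij}^{(k)}\eps_j|/(\tN_i^{(k)})^{1/2}$. Let $Q\in\cQ_{k+1}$ be active, and fix $i_0\in Q$. For $i\in Q$, the value $\cE\tth_i^{(k)}$ is an average of~$\theta$ over~$Q^*$. Hence
\[
 \rho_i^{(k)}\bigl|\tth_i^{(k)}-\theta_{i_0}\bigr|\le Cx_Q+\zeta_i/\sqrt\lambda.
\]
For each~$l$, this restricts the number of possible values of~$z$. The number~$R$ of active cubes in~$\cQ_{k+1}$ is at most $\Gamma_{k+1}/\eta_0$, and so
\begin{equation}\label{eq:count}
 \mathfrak{n}_{k+1}\le C\log n\,\Bigl(\Gamma_{k+1}+\lambda^{-1/2}\sum_{Q\in\cQ_{k+1}\text{ active}}\max_{i\in Q}\zeta_i\Bigr).
\end{equation}
For $Y'\in\cR_k$, choose a point~$i_Q$ and a sign for each active $Q\in\cQ_{k+1}$, and form the vector
\[
 u:=\sum_Q\pm\Bigl(\tw_{i_Qj}^{(k)}\big/\sqrt{\tN_{i_Q}^{(k)}}\Bigr)_j
\]
from the weights of~$Y'$. The summands have norm at most one, and their supports have bounded overlap. Hence $\|u\|^2\le CR$. There are at most $|\cR_k|(2n)^R$ such vectors. Let $\Omega_k$ be the intersection of~$\Omega_{k-1}$ with the corresponding event in~\eqref{eq:union}.

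On~$\Omega_k$, statement~(1) shows that the sum in~\eqref{eq:count} is at most
\[
 C\sqrt{R\,\bigl(L\Gamma_k+(R+1)\log n\bigr)}+1\le C\Gamma_{k+1}\sqrt L.
\]
Since $\lambda\ge L$, this proves~\eqref{eq:cells} in step $k+1$. The resulting constant depends neither on~$k$ nor on~$C_*$, so we may take it as~$C_*$. Finally, $\Omega_*:=\Omega_{k^*-1}$ has probability at least $1-(k^*+1)n^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
Let $\gamma$ and~$L$ be as in Proposition~\ref{prop:code}, and put $E_k:=\|\tth^{(k)}-\theta\|$. Then
\[
 \mathrm{crit}(k)=\|\eps\|^2+E_k^2-2D_k,\qquad D_k:=\sum_i\Bigl[\eps_i\bigl(\tth_i^{(k)}-\theta_i\bigr)-1/\tN_i^{(k)}\Bigr].
\]
By~\eqref{eq:c1} and Proposition~\ref{prop:code}\,(2), the part of~$D_k$ with $i\in\cA_k$ is at most $C(\sqrt{L\Gamma_k}\,E_k+L\Gamma_k)$ in absolute value.

The other points are non-adaptive by Lemma~\ref{lem:prop}. Their errors form the vector $v+S\eps$, where $v$ is deterministic, and $S$ has the rows $(\bw_{ij}^{(k)}/\bN_i^{(k)})_j$ for $i\notin\cA_k$ and zero rows otherwise. The row and column sums of~$S$ are bounded, and $\operatorname{tr}S=\sum_{i\notin\cA_k}1/\bN_i^{(k)}$. Lemma~\ref{lem:linear} bounds this part of~$D_k$ by $C(E_k\sqrt{\log n}+\log n)$.

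Thus, with probability at least $1-n^{-5}$ and with $t:=C\sqrt{L\Gamma_{k^*}}$,
\begin{equation}\label{eq:crit}
 2|D_k|\le2tE_k+t^2\qquad\text{for all }k.
\end{equation}
Now $\mathrm{crit}(\hat k)\le\mathrm{crit}(k)$ implies $(E_{\hat k}-t)^2\le(E_k+t)^2+2t^2$. Hence $E_{\hat k}\le E_k+4t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We will fix a large constant~$T$ in Step~5, and then choose~$\eta$ small in terms of~$T$. Constants~$C_T$ may depend on~$T$, constants~$C$ do not, and neither depends on~$\eta$. Under both conditions, we may assume that $\lambda\ge\eta^{-2}\log n$ and $n\ge1/\eta$.

\emph{Step 1: Reduction to one jump.} Let $k\le K$. By Assumption~\ref{A3} and Lemma~\ref{lem:prop}, a point at distance greater than $Ah_k$ from all jumps is non-adaptive in step~$k$, and its weights are the oracle weights.

It remains to treat the points within distance $Ah_K$ of some~$\tau_p$. By locality, their weights and estimates depend only on the observations in $V_{p-1}\cup V_p$. We may therefore continue~$\theta$ by constants outside this set, which leaves a single jump. It suffices to prove the assertions for this case with probability at least $1-n^{-7}$, and then to sum over the jumps.

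The weights are invariant under adding a constant to the data and under a change of sign. After shifting the indices, we may assume that $\tau_p=1/2$ and $\theta_1=-\theta_0=\delta:=\Delta_p/2$. Let $\theta_j^\circ:=\delta$ for $j\ge1$ and $\theta_j^\circ:=-\delta$ for $j\le0$. We set
\[
 \ell:=2\lambda/\delta^2\in(0,\infty],\quad U_k:=\{i:|i-\tfrac12|\le Ah_k\},\quad I:=\{i:|i-\tfrac12|\le(A+1)h_K\}.
\]
For $k\le K$, the windows of points in~$U_k$ lie in~$I$, and the windows of points in~$I$ lie in the design. So, on~$I$, it holds $\bN_i^{(k)}=N_k:=\sum_{j\in\mathbb{Z}}\Kl(|j|/h_k)$. Half a window, including its center, has weight at least $N_k/2$. Assumption~\ref{A3} gives
\begin{equation}\label{eq:smooth}
 |\theta_j-\theta_j^\circ|\le C\eta\sqrt{\lambda/h_K}\qquad\text{for all $j$ within distance $h_K$ of $I$.}
\end{equation}

If $1/3<\ell<\infty$, we define three steps, continuing the sequence $h_k=a^k$ if necessary.
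\begin{itemize}
\item Let $k_0$ be the last step with $h_{k_0}\le\eta_0^2\ell/32$, or $k_0:=0$ if there is none. Then $c\ell\le h_{k_0}\le3\ell$.
\item Let $k_1$ be the first step $k\ge k_0$ with $N_k\ge2\ell$. Then $h_{k_1}\le C\ell$.
\item Let $k_2$ be the first step with $h_{k_2}\ge T\ell$. For large~$T$, we have $k_2>k_1$, $N_{k_2}\ge3\ell$, $h_{k_2}\le aT\ell$, and $k_2-k_0\le C_T$.
\end{itemize}
For $\ell=\infty$, put $k_2:=\infty$. We distinguish three cases and define a zone~$Z$ in each.
\begin{itemize}
\item[(a)] If $\ell\le1/3$, let $Z:=\emptyset$.
\item[(b)] If $\ell>1/3$ and $K\le k_2$, let $Z:=U_K$.
\item[(c)] If $\ell>1/3$ and $K>k_2$, let $Z:=U_{k_1}$. Here, $|Z|\le C\ell$.
\end{itemize}
In all cases, $Z\subseteq U_K$ is symmetric about the jump, and $|Z|\le C_T\min\{\ell,h_K\}$.

\emph{Step 2: The noise-free jump.} In case~(c), we run the algorithm on~$\mathbb{Z}$ with the data~$\theta^\circ$, and we denote its weights by $w_{ij}^{\circ(k)}$. For the actual data, we write
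\[
 t_i^{(k)}:=\tth_i^{(k)}/\delta\quad\text{and}\quad\nu_i^{(k)}:=\tN_i^{(k)}/\ell,
\]
and we define $t_i^{\circ(k)}\in[-1,1]$ and $\nu_i^{\circ(k)}$ analogously. In these variables, the argument of~$g$ is $\sqrt{\nu_i}\,(t_j-t_i)$.

We use a reflection argument. By symmetry, $t_{1-j}^{\circ(k)}=-t_j^{\circ(k)}$. We claim that
\begin{equation}\label{eq:sign}
 t_i^{\circ(k)}\ge0\qquad\text{for all }i\ge1\text{ and }k\ge0.
\end{equation}
This is clear for $k=0$. Suppose that it holds in step $k-1$, and let $i,j\ge1$. Then $j$ is at least as close to~$i$ as its mirror image $1-j$, both in position and in estimated value. Since the kernels are non-increasing, $w_{ij}^{\circ(k)}\ge w_{i,1-j}^{\circ(k)}$. Summing over $j\ge1$ proves~\eqref{eq:sign}.

Next, we claim that
\begin{equation}\label{eq:clean}
 t_i^{\circ(k)}=\theta_i^\circ/\delta\quad\text{and}\quad\nu_i^{\circ(k)}\ge N_k/(2\ell)\qquad\text{for all }i\notin Z\text{ and }k\ge0.
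\end{equation}
For $k\le k_1$, this follows from locality. Suppose that it holds in a step $k\ge k_1$, and let $i\ge1$ with $i\notin Z$. Then $t_i^{\circ(k)}=1$ and $\nu_i^{\circ(k)}\ge1$, while $t_j^{\circ(k)}\le0$ for all $j\le0$ by~\eqref{eq:sign}. Hence all $j\le0$ get the weight zero, and $t_i^{\circ(k+1)}=1$. All $j\ge i$ get their full non-adaptive weight, so $\nu_i^{\circ(k+1)}\ge N_{k+1}/(2\ell)$. The other side is symmetric.

Finally, we show that few points have a small sum of weights. Let
\[
 F_\alpha:=\bigl\{i\in I:\ \nu_i^{\circ(k)}<\alpha\text{ for some }k\in\{k_0,\dots,k_2\}\bigr\}.
\]
Then, for all $\alpha\le c$,
\begin{equation}\label{eq:few}
 |F_\alpha|\le C_T\,\alpha\ell\quad\text{and}\quad F_\alpha\subseteq Z.
\end{equation}
The inclusion follows from~\eqref{eq:clean}. For the bound, note that $k_0=0$ or $2\delta\le(\eta_0/2)\sqrt{\lambda/h_{k_0}}$. By Lemma~\ref{lem:prop}, all points are thus non-adaptive in step~$k_0$, for the actual and for the noise-free data. The same holds in step~$k$ outside~$U_k$. Non-adaptive points satisfy $\nu_i^{\circ(k)}\ge c$.

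For $k_0<k\le k_2$, divide $U_k$ into at most~$C_T$ groups of diameter at most $h_k/2$, within which the values $t_i^{\circ(k-1)}$ differ by at most $b/\sqrt{3aT}$. Since $\nu_i^{\circ(k-1)}\le3aT$, members of a group give each other weights of at least $\Kl(1/2)$. A group which contains a point with $\nu_i^{\circ(k)}<\alpha$ therefore has fewer than $\alpha\ell/\Kl(1/2)$ members. This proves~\eqref{eq:few}.

\emph{Step 3: Bounds for the noise.} With probability at least $1-n^{-7}$, the event~$\overline\Omega$ and the following bounds hold for all $i\in I$. First, by~\eqref{eq:union} and $\log n\le\eta^2\lambda$,
\begin{equation}\label{eq:N1}
 \Bigl|\sum_{j\in S}\bw_{ij}^{(k)}\eps_j\Bigr|\le C\eta\sqrt{\lambda h_k}\qquad\text{for all intervals $S$ and all }k\le K.
\end{equation}
In case~(c), the same bound holds for $\sum_jw_{ij}^{\circ(k)}\eps_j$. Moreover, in case~(c), with $\kappa_i^{(k)}:=\bigl(\ell^{-1}\sum_j(\tw_{ij}^{(k)}-w_{ij}^{\circ(k)})^2\bigr)^{1/2}$,
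\begin{align}
 \Bigl|\sum_j\bigl(\tw_{ij}^{(k)}-w_{ij}^{\circ(k)}\bigr)\eps_j\Bigr|&\le C_T\sqrt{\lambda\ell}\,\bigl(\kappa_i^{(k)}+\eta\bigr)&&\text{for }k_0\le k\le k_2,\label{eq:N2}\\
 \Bigl|\sum_{j\in Z}\tw_{ij}^{(k)}\eps_j\Bigr|&\le C\sqrt{\lambda\ell}\,(h_k/\ell)^{1/4}&&\text{for }k_2<k\le K.\label{eq:N3}
\end{align}
Finally, in all cases,
\begin{equation}\label{eq:N4}
 \sum_{i\in Z}\bigl(\tth_i^{(K)}-\cE\tth_i^{(K)}\bigr)^2\le
 \begin{cases}C_Th_K^{1/3}(\log n)^{\gamma+1}&\text{under (I)},\\ C_T\lambda\log n&\text{under (II)}.\end{cases}
\end{equation}

To verify \eqref{eq:N2}--\eqref{eq:N4} under~(I), observe that a cube of step $k\le K$ can only be active if $Q^*$ contains the jump. There are at most~$C$ such cubes in each step, and they satisfy $x_Q\le2\sqrt{2h_k/\ell}+\eta_0/2$. For an active cube, this implies $x_Q\le C\sqrt{h_k/\ell}$. Hence
\[
 \Gamma_k\le1+C\sqrt{h_k/\ell}\qquad\text{for }k\le K.
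\]
Since $L\le\lambda$, two applications of~\eqref{eq:c2} give \eqref{eq:N2} and~\eqref{eq:N3}. The sum in~\eqref{eq:N4} is at most $25|Z|\log n\le C_T\ell\log n$. By~\eqref{eq:c3}, it is also at most $CL(1+\sqrt{h_K/\ell})\log n$, because the non-adaptive points of~$Z$ contribute at most $C\log n$. We conclude with $\min\{\ell,\sqrt{h_K/\ell}\}\le h_K^{1/3}$.

Under~(II), we have $\ell\le8\lambda/\Delta_*^2$. Gaussian concentration gives $\sum_{j\in S}\eps_j^2\le C(|S|+\log n)$ for all intervals~$S$, with probability at least $1-n^{-10}$. This is at most $C_T\lambda$ for the windows in~\eqref{eq:N2}, and at most $C\lambda$ for $S=Z$ in case~(c). So \eqref{eq:N2} and~\eqref{eq:N3} follow from the Cauchy-Schwarz inequality. The bound $25|Z|\log n$ gives~\eqref{eq:N4}.

The rest of the proof is deterministic.

\emph{Step 4: The critical steps in case~(c).} We claim that, for all $\alpha,\beta\in(0,c]$, there is $\eta(\alpha,\beta,T)>0$ such that $\eta\le\eta(\alpha,\beta,T)$ implies
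\begin{equation}\label{eq:close}
 \bigl|t_i^{(k)}-t_i^{\circ(k)}\bigr|+\bigl|\nu_i^{(k)}-\nu_i^{\circ(k)}\bigr|\le\beta\qquad\text{for }i\in I\setminus F_\alpha\text{ and }k_0\le k\le k_2.
\end{equation}
Omitting the index~$k$, we decompose
\begin{align*}
 \ell\delta\,(\nu_it_i-\nu_i^\circ t_i^\circ)={}&\sum_j(\tw_{ij}-w_{ij}^\circ)\theta_j^\circ+\sum_j\tw_{ij}(\theta_j-\theta_j^\circ)\\
 &+\sum_jw_{ij}^\circ\eps_j+\sum_j(\tw_{ij}-w_{ij}^\circ)\eps_j.
\end{align*}
We have $\ell\delta=\sqrt{2\lambda\ell}$ and $h_K\ge\ell$, and each window has at most $C_T\ell$ points. Thus, the Cauchy-Schwarz inequality, \eqref{eq:smooth}, and Step~3 yield
\[
 |\nu_i-\nu_i^\circ|+|\nu_it_i-\nu_i^\circ t_i^\circ|\le C_T(\kappa_i+\eta).
\]
Let $i\notin F_\alpha$, so that $\nu_i^\circ\ge\alpha$. If the right-hand side is at most $\alpha/2$, then $|t_i^\circ|\le1$ gives
\begin{equation}\label{eq:kappa}
 |t_i-t_i^\circ|+|\nu_i-\nu_i^\circ|\le C_T(\kappa_i+\eta)/\alpha.
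\end{equation}

We now argue by induction over~$k$, simultaneously for all $\alpha$ and~$\beta$. If $k=k_0$ or $i\notin U_k$, then $\kappa_i^{(k)}=0$, and \eqref{eq:kappa} suffices. Otherwise, apply the claim in step $k-1$ with some $\alpha'\le\alpha$ and~$\beta'$. Let $\omega$ be the modulus of continuity of $(\nu,t,t')\mapsto g(\sqrt\nu\,(t'-t))$ on $[0,3aT]\times[-2,2]^2$ with respect to the maximum norm. For $i\in U_k\setminus F_\alpha$ and $j\notin F_{\alpha'}$, we get $|\tw_{ij}^{(k)}-w_{ij}^{\circ(k)}|\le\omega(\beta')$. With~\eqref{eq:few}, this gives
\[
 \bigl(\kappa_i^{(k)}\bigr)^2\le C_T\bigl(\omega(\beta')^2+\alpha'\bigr).
\]
Choosing first $\alpha'$ and~$\beta'$, and then~$\eta$, sufficiently small, we obtain~\eqref{eq:close} in step~$k$ from~\eqref{eq:kappa}. There are at most~$C_T$ steps, so the resulting bound on~$\eta$ does not depend on $n$, $\lambda$, or~$\theta$.

\emph{Step 5: Persistence in cases (a) and~(c).} Let $r_k:=\sqrt{2\lambda/N_k}$, and consider the property
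\begin{equation}\label{eq:stable}
 \tN_i^{(k)}\ge N_k/4\quad\text{and}\quad\bigl|\tth_i^{(k)}-\theta_i^\circ\bigr|\le br_k/2\qquad\text{for all }i\in I\setminus Z.
\end{equation}
In case~(a), it holds for $k=0$ by \eqref{eq:smooth} and~\eqref{eq:N1}. In case~(c), it holds for $k=k_2$ by \eqref{eq:clean}, \eqref{eq:few}, and~\eqref{eq:close}, where $\beta$ is small in terms of~$T$. From this starting step on, we have $N_k\ge3\ell$, that is, $\delta\ge\sqrt3\,r_k$.

Suppose~\eqref{eq:stable} in such a step $k<K$, and let $i,j\in I\setminus Z$. Then $1/(2r_k)\le\rho_i^{(k)}\le1/r_k$. If $i$ and~$j$ lie on the same side of the jump, their estimates differ by at most $br_k$. Otherwise, they differ by at least $2\delta-r_k\ge2r_k$. Therefore,
\begin{equation}\label{eq:weights}
 \tw_{ij}^{(k+1)}=\ow_{ij}^{(k+1)}\qquad\text{for all }i,j\in I\setminus Z.
\end{equation}
For $i\in I\setminus U_{k+1}$, property~\eqref{eq:stable} in step $k+1$ follows from Step~1, \eqref{eq:smooth}, and~\eqref{eq:N1}.

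For $i\in U_{k+1}\setminus Z$, the half-window facing away from the jump has full weight, and so $\tN_i^{(k+1)}\ge N_{k+1}/2$. By~\eqref{eq:weights}, the noise outside~$Z$ enters with the non-adaptive weights on an interval. Using \eqref{eq:smooth} and~\eqref{eq:N1}, we get
\[
 \frac{\bigl|\tth_i^{(k+1)}-\theta_i^\circ\bigr|}{r_{k+1}}\le C\eta+\frac{C}{\sqrt{\lambda h_{k+1}}}\Bigl(\delta|Z|+\Bigl|\sum_{j\in Z}\tw_{ij}^{(k+1)}\eps_j\Bigr|\Bigr).
\]
The second term vanishes in case~(a). In case~(c), we have $\delta|Z|\le C\sqrt{\lambda\ell}$, and \eqref{eq:N3} bounds this term by $C(\ell/h_{k+1})^{1/4}\le CT^{-1/4}$. We fix~$T$ so large that this is at most $b/4$, and then choose~$\eta$ sufficiently small for this step and for Step~4. By induction, \eqref{eq:stable} holds up to step~$K$.

\emph{Step 6: Conclusion.} Statement~(1) is trivial for $K=0$. Otherwise, it follows from Step~1 for $i\notin U_K$, and from~\eqref{eq:weights} for $i\in U_K\setminus Z$. The latter set is empty in case~(b).

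For statement~(2), the two estimates coincide outside~$U_K$. On~$U_K$, we have $|\oth_i^{(K)}-\theta_i^\circ|\le C\sqrt{\lambda/h_K}$ by \eqref{eq:smooth} and~\eqref{eq:N1}. By~\eqref{eq:stable}, the at most $Ch_K$ points of $U_K\setminus Z$ therefore contribute at most~$C\lambda$. Furthermore,
\[
 \sum_{i\in Z}\bigl(\cE\tth_i^{(K)}-\oth_i^{(K)}\bigr)^2\le C|Z|\,(\delta^2+\lambda/h_K)\le C_T\lambda.
\]
Adding~\eqref{eq:N4} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
There are at most $1/\varrho$ intervals, and each has at least $5Ah_{k^*}$ points for $n\ge n_0$. If $s\ge1$, Assumption~\ref{A3} holds in every step, since
\begin{equation}\label{eq:lip}
 (h_k/n)\sqrt{h_k/\lambda}\le(\log n)^{-3/2}.
\end{equation}

\emph{Inequality~\eqref{eq:double} under~(I).} For any~$s$, the cubes for which $Q^*$ contains a jump contribute at most $C\sqrt{h_{k^*}/\lambda}\le Cn^{1/4}$ to~$\Gamma_{k^*}$. For $s\ge1$, no other cube is active by~\eqref{eq:lip}. Since $h_k^{1/3}\le n^{1/4}$, Theorem~\ref{thm:stop} and Theorem~\ref{thm:sep}, applied in every step, give~\eqref{eq:double}.

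\emph{Inequality~\eqref{eq:double} under~(II).} We apply Theorem~\ref{thm:sep} in every step and omit the index~$k$. The zones contain at most $C\lambda$ points in total. For $i$ outside the zones, the adaptive and the oracle weights can differ only for $j$ in one zone~$Z_p$, and only for $Ch_k$ values of~$i$. For these~$i$, the half-window facing away from~$\tau_p$ has full weight, so $\tN_i,\oN_i\ge ch_k$. On~$\overline\Omega$, we get
\[
 |\tth_i-\oth_i|=\Bigl|\sum_{j\in Z_p}(\tw_{ij}-\ow_{ij})(Y_j-\oth_i)\Bigr|\Big/\tN_i\le C\lambda\sqrt{\log n}/h_k
\]
and $|1/\tN_i-1/\oN_i|\le C\lambda/h_k$. Inside the zones, these two differences are at most $C\sqrt{\log n}$ and one, respectively. Hence
\[
 \bigl|\langle\eps,\tth-\oth\rangle\bigr|+\sum_i\bigl|1/\tN_i-1/\oN_i\bigr|\le C\lambda\log n.
\]
Lemma~\ref{lem:linear} applies to the linear estimator~$\oth$, and $\|\tth-\oth\|^2\le C\lambda\log n$ by Theorem~\ref{thm:sep}. Together, this gives~\eqref{eq:crit} with $t=C\sqrt{\lambda\log n}$. We conclude as in the proof of Theorem~\ref{thm:stop}, and a further use of the bound on $\|\tth-\oth\|$ yields~\eqref{eq:double}.

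\emph{The risk of the oracle.} The variance of $\oth_i^{(k)}$ is at most $C/h_k$. Its bias is at most $C(h_k/n)^{\min\{s,1\}}$. If the window of~$i$ lies within one interval, the bias is at most $C(h_k/n)^s$, since the weights are symmetric. This excludes at most $Ch_k$ points. Thus,
\[
 \mathbb{E}\|\oth^{(k)}-\theta\|^2\le C\bigl(n/h_k+n(h_k/n)^{2s}+h_k^3/n^2\bigr).
\]
For $s<3/2$, choose $K\le k^*$ with $h_K\asymp n^{2s/(2s+1)}$. Then the right-hand side is at most $Cn^{1/(2s+1)}$, and $n^{1/4}(\log n)^{\gamma'}$ is of smaller order. For $s\ge3/2$, the step~$k^*$ gives $Cn^{1/4}\log n$.

We always have $\|\tth^{(\hat k)}-\theta\|^2\le n(2B+\max_i|\eps_i|)^2$. By the Cauchy-Schwarz inequality, an event of probability at most $n^{-4}$ contributes at most~$C$ to the expectation. Hence \eqref{eq:double} implies~\eqref{eq:rate} for $s\ge1$.

\emph{The case $s<1$ under~(I).} Assumption~\ref{A3} holds in the step~$K$ just chosen, since $(h_K/n)^s\le Ch_K^{-1/2}$. By Theorems~\ref{thm:stop} and~\ref{thm:sep}, it remains to show that $\Gamma_{k^*}(\log n)^\gamma\le Cn^{1/(2s+1)}$.

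The cubes near the jumps have been treated above. Every other cube satisfies $x_Q\le C(h_k/n)^s\sqrt{h_k/\lambda}$. It can only be active if $h_k\ge h_*:=c(\lambda n^{2s})^{1/(2s+1)}$. In step~$k$, these cubes contribute at most $C(n/h_k)^{1-s}\sqrt{h_k/\lambda}$. This is a power of~$h_k$, so it suffices to evaluate it at $h_*$ and at~$n^{3/4}$. We obtain
\[
 \Gamma_{k^*}\le C\log n\,\bigl(n^{1/4}+n^{3/(4(2s+1))}+n^{(2-s)/4}\bigr).
\]
All three exponents are smaller than $1/(2s+1)$, the last one because $(2-s)(2s+1)\le25/8$. This completes the proof.
\end{proof}

\end{document}
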